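# Impulsive Congestion Control under Hard Capacity Constraints: the Second-Order Term for Generic Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run average $\alpha$-fairness of $n$ saw-tooth sources when link capacities must be respected at every moment. The increase is sublinear in the rate, and the source parameters and fair shares stay in a fixed compact set. For additive increase (AIMD), and for non-resonant populations with nonlinear increase, we determine the optimal total utility up to an error that vanishes as $n\to\infty$, in two settings. On one link, it equals the relaxed value minus the price of half a mean saw-tooth, and a simple deadline rule attains it asymptotically. On an arbitrary fixed network, the correction converges to the value of a linear impulsive control problem whose dimension does not depend on $n$. Here we assume finitely many classes (route and TCP version) in fixed proportions, with rationally independent notification frequencies. Finally, on one link, the Whittle-type index policy loses $o(n)$ for every fixed finite mixture of AIMD types, but it can lose an amount of order $n$ when the increase rates are all different.

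**Key-words:** Optimal impulsive control; Hard constraints; Alpha-fairness; Index policy; Internet congestion control.

## 1 Introduction

A TCP source raises its sending rate until it receives a congestion notification, and then reduces it by a fixed factor. An Active Queue Management (AQM) scheme, such as RED [8], decides who is notified and when. It thereby determines both the fairness and the utilization of the network. Network utility maximization [6, 7] describes the desirable allocations in terms of mean rates. The capacity of a link, however, bounds the sum of the actual saw-teeth.

Avrachenkov, Habachi, Piunovskiy and Zhang [1] kept the saw-teeth and formulated AQM design, for a network shared by different TCP versions, as an impulsive control problem. They replaced the capacities by linear penalties. This decouples the sources and makes a threshold policy optimal, but the thresholds respect the capacities only on average.

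The hard constraint was taken up by Avrachenkov, Piunovskiy and Zhang [2], for one link. They proposed an index policy in the spirit of Whittle [9]; see [3, 4, 5] for related policies. For $n$ identical sources they proved that it loses $o(n)$, from all initial states under Additive Increase Multiplicative Decrease (AIMD) and locally under nonlinear increase. We know of no published optimality result in this model for unequal sources or for several links. General results on index policies, such as [10], assume a globally attracting fluid equilibrium, which is the main difficulty here.

Let $V$ be the optimal total utility under the hard constraints and $\bar V$ the relaxed value. Both are sums of $n$ terms. We assume that the increase is sublinear in the rate, and that the source parameters and fair shares stay in a compact set (Condition 1). The exact limits in (a) and (b) also need the population to be AIMD or non-resonant (Condition 2).

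(a) On one link, $\bar V-V=\Delta+o(1)$, where $\Delta$ is the link price times half a weighted mean of the tooth sizes. All the sources may be different. A deadline rule, which keeps one counter per source, is within $o(1)$ of $V$ from every feasible initial state (Theorem 1).

(b) On any fixed network, $\bar V-V$ converges to the value $K$ of a linear impulsive control problem with one coordinate per class (Theorem 2). A class is a route together with a TCP version, and the increase rates may differ inside it. The classes are finitely many, have fixed proportions, and have rationally independent notification frequencies. On $L$ links, $K$ can exceed the sum of the one-link constants by a factor of order $\sqrt L$.

(c) On one link, the index policy of [2] loses $o(n)$ for every fixed finite mixture of AIMD types, uniformly in the initial state. With $n$ different increase rates, it can lose an amount of order $n$ on an open set of initial states (Theorem 3).

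Several ingredients have antecedents. The half-tooth term, and the equal spacing of similar items, appear in warehouse scheduling with linear demand [11, 12]. For identical sources, the upper bound in (a) follows by expanding the periodic orbit computed in [2]. Our deadline rule applies the virtual clock idea [13] to notifications, and our analysis of it is related to the positive matrix approach to AIMD [14, 2]. Buffer sizing [15, 16] also studies sums of saw-teeth, but does not optimize utility over the notification policy.

Section 2 describes the model and proves four lemmas. Section 3 states and proves the three theorems, and Section 4 concludes.

## 2 Preliminary results

### 2.1 Description of the controlled process

There are $n$ sources and $L$ links with capacities $c=(c_l)$. The routing matrix $A$ has $A_{lk}=1$ if source $k$ uses link $l$, and $A_{lk}=0$ otherwise. Every source uses some link. The rate $x_k>0$ obeys
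$$\dot x_k=a_kx_k^{\gamma_k}\ \text{ between notifications},\qquad x_k\to b_kx_k\ \text{ at a notification},\tag{1}$$
where $a_k>0$, $0<b_k<1$ and $0\le\gamma_k<1$. AIMD is the case $\gamma_k=0$. The rate just before a notification is called its *peak*.

**Definition 1.** A policy $\pi$ specifies the notification times of each source, finitely many in each bounded interval. Simultaneous notifications are allowed and are processed one at a time. The policy is *feasible* if the idle capacity $\sigma(t)=c-Ax(t)$ is nonnegative for all $t\ge0$, where $x(t)$ is right-continuous.

Fix $\alpha>0$. Let $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\log x$ if $\alpha=1$. The problem is
$$J(\pi)=\liminf_{t\to\infty}\frac1t\int_0^t\sum_kU(x_k(s))\,ds\ \to\ \max_{\pi\text{ feasible}},$$
and $V$ denotes the supremum.

The dynamics become linear in terms of the *age* $y_k=x_k^{1-\gamma_k}/(a_k(1-\gamma_k))$. It grows at unit speed, and a notification multiplies it by $\beta_k=b_k^{1-\gamma_k}$. We write $x_k=f_k(y_k)$. The function $f_k$ is increasing and convex, with $f_k(0)=0$.

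The value $V$ does not depend on the initial state. Indeed, take a feasible trajectory $y$. From any other state, send notifications at time zero until the ages satisfy $y'\le y$, and then copy the notification times of $y$. This is feasible. The quantity $1-y_k'/y_k$ is unchanged by notifications and decays at rate $1/y_k$ between them. Hence $x_k'/x_k\to1$, and the average utility is the same.

### 2.2 Relaxed problem and loss identity

A periodic saw-tooth with peak $u$ has period $T_k(u)=(1-\beta_k)f_k^{-1}(u)$, mean rate $\kappa_ku$ and mean utility $\Phi_k(u)$, where
$$\kappa_k=\frac{\int_{b_k}^1v^{1-\gamma_k}dv}{\int_{b_k}^1v^{-\gamma_k}dv},\qquad \Phi_k(u)=\frac{\int_{b_k}^1U(uv)v^{-\gamma_k}dv}{\int_{b_k}^1v^{-\gamma_k}dv}.$$
The relaxed problem is the strictly concave program
$$\bar V=\max\Big\{\sum_k\Phi_k(u_k):\ u>0,\ \sum_kA_{lk}\kappa_ku_k\le c_l\ \text{ for all } l\Big\}.$$
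It does not involve the $a_k$. Let $\bar x$ be its solution, $\lambda\ge0$ a vector of Lagrange multipliers, and $q_k=\sum_lA_{lk}\lambda_l>0$. Then
$$\bar x_k^{\,\alpha}=\frac{\int_{b_k}^1v^{1-\alpha-\gamma_k}dv}{q_k\int_{b_k}^1v^{1-\gamma_k}dv},$$
which is the threshold found in [1]. The corresponding period, mean rate, tooth size and mean growth rate are
$$\bar T_k=T_k(\bar x_k),\qquad \mu_k=\kappa_k\bar x_k,\qquad d_k=(1-b_k)\bar x_k,\qquad w_k=d_k/\bar T_k .$$

**Condition 1.** All the vectors $(a_k,b_k,\gamma_k,\bar x_k)$ lie in a fixed compact subset of $(0,\infty)\times(0,1)\times[0,1)\times(0,\infty)$.

This condition is assumed throughout. The letter $C$ denotes positive constants that depend only on this set and on $\alpha$. When finitely many classes are fixed, $C$ may also depend on them and on the network. Any further dependence is shown by subscripts.

Put $g_k=\Phi_k(\bar x_k)-q_k\mu_k$ and $\ell_k(u)=g_k-\Phi_k(u)+q_k\kappa_ku$. This function has a positive second derivative and attains its minimum, zero, at $\bar x_k$. Thus
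$$\ell_k(u)\ge \min\{|u-\bar x_k|^2,1\}/C,\qquad \ell_k(u)\le C|u-\bar x_k|^2\ \text{ if }u\ge \bar x_k/2.\tag{2}$$

For a locally bounded measurable function $F$ on $(0,\infty)$, following a primitive of $F$ along the trajectory gives
$$\int_0^tF(y_k(s))\,ds=\sum\int_{\beta_ky}^{y}F+\int_{y_k(0)}^{y_k(t)}F.\tag{3}$$
The sum is over the notifications of $k$ in $(0,t]$, and $y$ is the age just before each of them. Apply (3) to $F_k=g_k-U(f_k)+q_kf_k$ and use $\bar V=\sum_kg_k+\lambda\cdot c$. This gives the *loss identity*
$$t\bar V-\int_0^t\sum_kU(x_k)=\int_0^t\lambda\cdot\sigma+\sum_k\ \sum_{\text{peaks }u\text{ of }k}T_k(u)\ell_k(u)+\sum_k\int_{y_k(0)}^{y_k(t)}F_k.\tag{4}$$
This is the verification argument of [1] with its remainders retained.

Let $\pi$ be feasible with $J(\pi)>-\infty$. There are horizons $t_m\to\infty$ with $\sum_kU(x_k(t_m))\ge J(\pi)-1$. Write
$$\langle G\rangle=\lim_m\frac1{t_m}\int_0^{t_m}G(t)\,dt,\qquad \langle h\rangle_k=\lim_m\frac1{t_m}\sum_{\text{peaks }u\text{ of }k\text{ in }(0,t_m]}h(u).$$
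The limits are taken along a fixed free ultrafilter, so they exist for nonnegative integrands. Put $\Gamma_k=\langle T_k\ell_k\rangle_k$.

**Lemma 1.** *(a) We have $\langle T_k\rangle_k=1$ and $\bar V-J(\pi)\ge\langle\lambda\cdot\sigma\rangle+\sum_k\Gamma_k$. For each $\varepsilon>0$,*
$$\big\langle\,(T_k(u)(1+u)+u)\,1\{|u-\bar x_k|>\varepsilon\}\,\big\rangle_k\le C_\varepsilon\Gamma_k.\tag{5}$$
*(b) If all sufficiently late peaks are within $\eta\le\min_k\bar x_k/2$ of their thresholds, then*
$$\bar V-J(\pi)\le\limsup_{t\to\infty}\frac1t\int_0^t\lambda\cdot\sigma+Cn\eta^2.$$

**Proof.** The rates are bounded by the capacities, so (3) with $F=1$ gives $\sum T_k(u)=t+O(1)$. Each $U(x_k(t_m))$ is bounded above, and therefore also below. Hence the last term of (4) is bounded along $t_m$. This proves the first two assertions.

If $|u-\bar x_k|>\varepsilon$, convexity and (2) give $1+u\le C_\varepsilon\ell_k(u)$. Also $u\le CT_k(u)(1+u)$, and (5) follows.

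In (b) the rates are bounded away from zero, so the last term of (4) is bounded for all $t$. Now use (2). ∎

### 2.3 Aggregate growth rate under good policies

The *type* of a source consists of its route and $(a_k,b_k,\gamma_k,\bar x_k)$. The next condition concerns a sequence of instances on a fixed set of links, with $n\to\infty$.

**Condition 2.** One of the following holds.

(i) All the sources are AIMD.

(ii) The empirical law of the types converges weakly to a law $\mathbb P$ under which two independent types almost surely are equal or have periods $\bar T$ with an irrational ratio.

For example, (ii) holds if the limiting law of the periods has no atoms. It also holds for a fixed finite mixture of types with pairwise irrational ratios of periods.

**Lemma 2.** *Under Condition 2, take feasible policies with $\bar V-J=O(1)$. If $\chi_k=\chi(\text{type of }k)$ for a continuous function $\chi$, then*
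$$\Big\langle\Big|\sum_k\chi_k\,(a_kx_k^{\gamma_k}-w_k)\Big|\Big\rangle=o(n).$$

**Proof.** Under (i) each term is zero, so assume (ii). Let $\psi_\tau$ be the optimal saw-tooth of type $\tau$, as a function of the phase in $\mathbb R/\mathbb Z$. For a joint law $\rho$ of a type and a phase $\varphi$, put
$$Z_\rho(s)=\int q_\tau\big(\psi_\tau(\varphi+s/\bar T_\tau)-\mu_\tau\big)d\rho,\qquad Y_\rho(s)=\int\chi(\tau)\big(a_\tau\psi_\tau^{\gamma_\tau}(\varphi+s/\bar T_\tau)-w_\tau\big)d\rho .$$
Let $\delta(M)$ be the supremum of $\frac1M\int_0^M|Y_\rho|$ over those $\rho$ that have type marginal $\mathbb P$ and satisfy $Z_\rho=0$ a.e. on $[0,M]$.

We first show that $\delta(M)\to0$. Consider two bounded periodic functions with zero means and incommensurable periods. The time average of their product tends to zero, uniformly in the phases. Writing $Z_\rho^2$ as a double integral, we therefore obtain, uniformly over $\rho$ with type marginal $\mathbb P$,
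$$\frac1M\int_0^MZ_\rho^2=\sum_{\text{atoms }\tau}\mathbb P\{\tau\}^2q_\tau^2\sum_{h\ne0}|\mathcal F_h\psi_\tau|^2|\mathcal F_h\rho_\tau|^2+o(1).$$
Here $\mathcal F_h$ is the $h$th Fourier coefficient and $\rho_\tau$ is the conditional law of the phase. None of the coefficients $\mathcal F_h\psi_\tau$ vanishes, because
$$2\pi\mathrm ih\,\mathcal F_h\psi_\tau=\int_0^1\psi_\tau'(\varphi)(e^{-2\pi \mathrm ih\varphi}-1)\,d\varphi$$
has a negative real part. So $Z_\rho=0$ forces each $\mathcal F_h\rho_\tau$ to tend to zero as $M\to\infty$. The analogous expansion of $\frac1M\int_0^MY_\rho^2$ and dominated convergence give $\delta(M)\to0$.

Next fix $M$, and let
$$E_k(t)=\min_\varphi\int_0^M|x_k(t+s)-\psi_k(\varphi+s/\bar T_k)|\,ds .$$
For small $\varepsilon$ put $I=[b_k(\bar x_k-\varepsilon),\bar x_k+\varepsilon]$. By (3) and (5), $\langle(1+x_k)1\{x_k\notin I\}\rangle\le C_\varepsilon\Gamma_k$. By (5), the peaks $u\ge\min I$ with $|u-\bar x_k|>\varepsilon$ have frequency at most $C_\varepsilon\Gamma_k$.

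Suppose that $[t,t+M]$ contains no such peak and that $x_k\in I$ at both ends. Then $x_k\in I$ throughout and all peaks are within $\varepsilon$ of $\bar x_k$, so $E_k(t)\le C_M\varepsilon$. In any case, $E_k(t)\le CM+\int_t^{t+M}x_k1\{x_k\notin I\}$. Thus $\langle E_k\rangle\le C_M\varepsilon+C_{M,\varepsilon}\Gamma_k$. Since $\sum_k\Gamma_k=O(1)$, it follows that $\frac1n\sum_k\langle E_k\rangle\to0$.

Let $\rho_t$ be the empirical law of the types and the minimizing phases. In $L^1[0,M]$, the functions $Z_{\rho_t}$ and $Y_{\rho_t}$ are within $\frac Cn\sum_kE_k(t)$ of
$$\frac1n\sum_kq_k(x_k-\mu_k)=-\frac{\lambda\cdot\sigma}n\qquad\text{and}\qquad\frac1n\sum_k\chi_k(a_kx_k^{\gamma_k}-w_k),$$
both evaluated at $t+s$. Here we used complementary slackness, and the bound $|x^\gamma-\psi^\gamma|\le C|x-\psi|$ for $\psi\ge1/C$. By Lemma 1, $\langle\|Z_{\rho_t}\|_1\rangle\to0$.

The map $\rho\mapsto(Z_\rho,Y_\rho)$ is bounded and weakly continuous into $L^1[0,M]^2$. By compactness, for every $\varepsilon>0$ we have $\|Y_{\rho_t}\|_1/M\le\delta(M)+\varepsilon$ whenever $n$ is large and $\|Z_{\rho_t}\|_1$ is small enough. Hence the average in the lemma, divided by $n$, has upper limit at most $\delta(M)$. Let $M\to\infty$. ∎

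### 2.4 Timetables and their tracking

In this subsection we take any set of $n\ge2$ sources and write
$$X=\sum_kx_k,\qquad \bar X=\sum_k\mu_k,\qquad W=\sum_ka_kx_k^{\gamma_k},\qquad\bar W=\sum_kw_k .$$

**Definition 2.** A *timetable* assigns to each source a periodic solution $\hat x_k(s)$ of (1), with constant peak $\hat u_k$ and age $\hat y_k(s)$. Its drop times are called *deadlines*, and they must be distinct and nonzero. The timetable has *accuracy* $\Xi\ge1$ if, for all $k$ and $s$,
$$|\hat u_k-\bar x_k|\le\frac\Xi n,\qquad\Big|\sum_k\hat x_k(s)-\bar X\Big|\le\Xi,\qquad\Big|\sum_ka_k\hat x_k^{\gamma_k}(s)-\bar W\Big|\le\Xi .$$

Independent random phases give fluctuations of order $\sqrt n$. We need an accuracy of smaller order, valid for all $s$.

**Lemma 3.** *There is a timetable of accuracy $Cn^{4/9}\sqrt{\log n}$. If there are only $r$ distinct types, there is one of accuracy $Cr$.*

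**Proof.** Put $\delta=n^{-5/9}$ and $h=n^{-1/9}$. Round each frequency $1/\bar T_k$ up to a multiple of $\delta$. The peak, the mean rate and the mean growth rate change by $O(\delta)$, and $n\delta=n^{4/9}$.

Sort the sources into cells according to the rounded frequency and the cube of side $h$ that contains $(a_k,b_k,\gamma_k)$. Split each cell into groups of size $\lceil1/h\rceil$ and at most one smaller group. There are at most $nh+C\delta^{-1}h^{-3}\le Cn^{8/9}$ groups. Space the phases equally inside each group, and shift the groups by independent uniform phases. The deadlines are almost surely distinct and nonzero.

Inside a group, the waveforms are monotone over a period and agree up to $O(h)$. By the error bound for Riemann sums, the sum of the group's rates differs from its expectation by $O(1)$ at every $s$. The same holds for the growth rates.

By Hoeffding's inequality, some choice of shifts keeps both total sums within $Cn^{4/9}\sqrt{\log n}$ of their expectations on a grid of mesh at most $1/n$ in $[0,1/\delta]$. Both sums have period $1/\delta$, and both become nonincreasing after $Cns$ is subtracted. So the bound extends to all $s$.

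With $r$ types, do not round, and make each type one group. ∎

Let $s_1<s_2<\cdots$ be the positive deadlines, and let $s_i$ belong to source $k_i$. The next lemma shows that it is enough to follow the *order* of the deadlines.

**Lemma 4.** *Take a timetable of accuracy $\Xi\le n/C_0$, where the constant $C_0$ is large enough. Suppose that the $i$th notification is sent to $k_i$, for every $i$. For a moment $t$ between notifications $i-1$ and $i$, consider the estimates*
$$|x_{k_i}(t)-\bar x_{k_i}|\le C\Xi/n,\qquad|W(t)-\bar W|\le C\Xi.\tag{6}$$

*(a) Let the initial ages be $\hat y_k(0)+e_0$, with a common $e_0$. Every value of $X(0)$ within $\Xi$ of $\bar X$ can be obtained in this way. Then (6) holds provided that $|X-\bar X|\le\Xi$ at $t$ and just before each earlier notification.*

*(b) Let notifications be sent exactly when $X$ reaches $\bar X$. Then (6) holds for all large $t$, from every initial state with $X(0)\le\bar X$.*

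**Proof.** Between notifications $i-1$ and $i$ we can write
$$y_k(t)-\hat y_k(s_i^-)=t-s_i-v_k^i,$$
where $v_k^i$ does not depend on $t$. Let $t_i$ be the time of notification $i$, and put $e_i=t_i-s_i$. By convexity, the secant slope of $f_k$ between $\hat y_k(s_i^-)$ and any positive age is at least $1/C$. It is at most $C$ if the two ages differ by at most 1.

Express $X-\sum_k\hat x_k(s_i^-)$, just before notification $i$, through these slopes. Let $p^i$ be the slopes normalized to a probability vector. Then
$$e_i=\sum_kp_k^iv_k^i+\epsilon_i,\qquad v_{k_i}^{i+1}=\beta_{k_i}v_{k_i}^i+(1-\beta_{k_i})e_i,\qquad v_k^{i+1}=v_k^i\ \ (k\ne k_i).\tag{7}$$
Under the hypothesis of (a), $|\epsilon_i|\le C\Xi/n$.

Divide the deadlines into blocks, using consecutive intervals whose length is the largest period. Each source occurs in each block at least once and at most $C$ times. Let $\operatorname{osc}v=\max_kv_k-\min_kv_k$. We claim that if $1/(Qn)\le p_k^i\le Q/n$ and $|\epsilon_i|\le\epsilon$ at all earlier steps, then
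$$\operatorname{osc}v^i\le(1-1/C_Q)^{m}\operatorname{osc}v^1+C_Q\epsilon,\tag{8}$$
where $m$ is the number of completed blocks. Given the weights, (7) is linear. Over one block we may therefore treat the initial value and the forcing separately.

Without forcing, all coordinates stay in their initial range $[v_-,v_+]$. By symmetry, assume that at least half of them start at or below its midpoint. During the block these coordinates stay at least $(v_+-v_-)/C$ below $v_+$. Hence every $e_i$ is at least $(v_+-v_-)/(CQ)$ below $v_+$. Every coordinate is updated in the block, so the oscillation contracts by a factor $1-1/C_Q$.

With zero initial value, put $S=\frac1n\sum_k|v_k|$. Then $|e_i|\le QS+\epsilon$, and one step increases $S$ by at most $|e_i|/n$. Throughout the block,
$$QS+\epsilon\le\epsilon(1+Q/n)^{Cn}\le C_Q\epsilon .$$
Each $|v_k|$ is at most the largest preceding $|e_i|$. Summing a geometric series over the blocks proves (8).

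(a) The assertion about $X(0)$ follows from the lower bound on the slopes, with $|e_0|\le C\Xi/n$. We have $\operatorname{osc}v^1=0$. Suppose that the age differences were at most 1 at all earlier notifications. Then (8) applies with $Q=C$. The first relation in (7), written at $t$ instead of $t_i$, gives
$$|y_k(t)-\hat y_k(s_i^-)|\le\operatorname{osc}v^i+C\Xi/n\le C\Xi/n\le1 .$$
This closes the induction and implies (6).

(b) Compare the trajectory with one that follows the same rule and starts as in (a). Just before their $i$th notifications, the ages differ by $e_i-v_k^i$, where $e_i$ is now the difference of the two notification times. Both total rates equal $\bar X$, so (7) holds with $\epsilon_i=0$. The slopes are bounded above and below, with a $Q$ that may depend on $n$. By (8), the age differences tend to zero. So (6) holds just before all late notifications. Their spacing is then of order $1/n$, and (6) holds between them too. ∎

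## 3 Application to congestion control under hard capacity constraints

### 3.1 Solving the problem for one link

Let $L=1$, so that $c=\sum_k\mu_k$. Given a timetable, the *deadline rule* works as follows. Each source has a counter, initially its first positive deadline. Whenever the link is full, notify the source with the smallest counter, and increase that counter by the source's timetable period. Put
$$\Delta=\frac\lambda2\cdot\frac{\sum_kw_kd_k}{\sum_kw_k}.$$

**Theorem 1.** *Let $L=1$ and let Condition 1 hold.*

*(a) For $n\ge C$, the deadline rule with the timetable of Lemma 3 satisfies*
$$\bar V-J\le\Delta+Cn^{-1/9}\log n$$
*from every feasible initial state. With $r$ distinct types and $n\ge Cr$, the error term can be replaced by $Cr^2/n$.*

*(b) If all the sources are AIMD, then $\bar V-V\ge\Delta-C/n$. Under Condition 2(ii), $\bar V-V\ge\Delta-o(1)$.*

*In particular, under Condition 2, $V=\bar V-\Delta+o(1)$, and the deadline rule is within $o(1)$ of $V$.*

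**Proof.** (a) Put $\eta=\Xi/n$. By Lemma 4(b), all late peaks are within $C\eta$ of the thresholds, and eventually $W\ge(1-C\eta)\bar W$. Between notifications $\dot\sigma=-W$, and each notification raises $\sigma$ from $0$ to $(1-b_k)u$. Following $\sigma^2/2$ along the trajectory gives
$$\int_0^t\sigma W=\frac12\sum_k\sum_u(1-b_k)^2u^2+O(1)\qquad(t\to\infty).$$
For late peaks, $(1-b_k)^2u^2\le T_k(u)(w_kd_k+C\eta)$. Also $\sum_uT_k(u)=t+O(1)$. So the upper time average of $\lambda\sigma$ is at most $\Delta+C\eta$. Since $\eta\le n\eta^2$, Lemma 1(b) gives $\bar V-J\le\Delta+C\Xi^2/n$. Now apply Lemma 3.

(b) Take a feasible policy with $J>-\infty$. Let $R=\max_kd_k$ and $\Psi(\sigma)=\int_0^\sigma\min(v,R)\,dv$. For $\sigma,z\ge0$ we have $\Psi(\sigma+z)-\Psi(\sigma)\ge\min(z,R)^2/2$. Following the bounded function $\Psi(\sigma(t))$ gives
$$\bar W\langle\sigma\rangle+R\langle|W-\bar W|\rangle\ \ge\ \langle\min(\sigma,R)W\rangle\ \ge\ \frac12\sum_k\big\langle\min((1-b_k)u,R)^2\big\rangle_k .$$
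The function $\min((1-b_k)u,R)^2/T_k(u)$ is nonnegative, is Lipschitz near $\bar x_k$, and equals $w_kd_k$ at $\bar x_k$. It is therefore at least $w_kd_k-C\min(|u-\bar x_k|,1)$. By (2), $\langle T_k\rangle_k=1$ and the Cauchy–Schwarz inequality, the $k$th average on the right is at least $w_kd_k-C\sqrt{\Gamma_k}$. Lemma 1(a) now gives
$$\bar V-J\ \ge\ \Delta-\frac Cn\langle|W-\bar W|\rangle+\sum_k\Big(\Gamma_k-\frac Cn\sqrt{\Gamma_k}\Big)\ \ge\ \Delta-\frac Cn\langle|W-\bar W|\rangle-\frac Cn .$$
For AIMD, $W=\bar W$. Under Condition 2(ii), take policies within $1/n$ of $V$. Their loss is bounded by (a), so Lemma 2 applies. ∎

**Remark 1.** For TCP Reno ($\gamma_k=0$, $b_k=1/2$) we get $\Delta=\lambda c/(3n)$. Asymptotically, the hard constraint thus costs one third of the fair share of a single source, however the $a_k$ are distributed in a compact range.

### 3.2 Solving the problem for a network

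Fix a network and $r$ classes. Class $j$ has $Nm_j$ sources with a common route and common $b_j,\gamma_j$. Their increase rates $a_k$ lie in a fixed compact subset of $(0,\infty)$ and may all be different. The capacities are $c=Nc^0$, and $N\to\infty$.

The quantities $\bar x_j,\mu_j,d_j,q_j$ then depend only on the class, and not on $N$. Assume that the limits
$$\omega_j=\lim_{N\to\infty}\frac1N\sum_{k\in\text{class }j}w_k$$
exist. Let $B$ be the link–class incidence matrix of the links that are saturated in the relaxed solution.

Consider the following *reduced problem* for $\zeta\in\mathbb R^r$:
$$\dot\zeta_j=-\omega_j,\qquad \zeta_j\to\zeta_j+d_j\ \text{ at an impulse of class } j,\qquad B\zeta\ge0 .\tag{9}$$
A path is *admissible* if it obeys (9). Define
$$K=\inf\ \limsup_{S\to\infty}\frac1S\int_0^Sq\cdot\zeta(s)\,ds,$$
where the infimum is over bounded admissible paths with any starting point. The cost rate $q\cdot\zeta=\lambda\cdot B\zeta$ is nonnegative.

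**Theorem 2.** *In this setting, let Condition 2 hold, and let $\omega_1/d_1,\dots,\omega_r/d_r$ be linearly independent over $\mathbb Q$.*

*(a) $\displaystyle\lim_{N\to\infty}(\bar V-V)=K$.*

*(b) With $\Delta_l=\frac{\lambda_l}2\sum_jB_{lj}\omega_jd_j\big/\sum_jB_{lj}\omega_j$, we have $\sum_l\Delta_l\le K\le\frac12\sum_jq_jd_j$. If $B$ is square and invertible and all its links have $\lambda_l>0$, then also*
$$K\ge\frac r{r+1}\Big(r!\,|\det B|\prod_l\lambda_l\prod_jd_j\Big)^{1/r}.\tag{10}$$

Two comments precede the proof. First, if $a_k$ is constant in each class, the hypotheses hold for Lebesgue almost every choice of these $r$ constants, since $1/\bar T_j$ is proportional to $a_j$. Second, the proof separates the control into two levels. The reduced problem decides *when* to notify and *which class*. The counters of that class decide *which source*.

**Proof.** (a) Let $X_j$ be the total rate of class $j$, let $W_j$ be its growth rate, and put
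$$\zeta^N_j(s)=Nm_j\mu_j-X_j(s/N).$$
Then $B\zeta^N$ is the idle capacity of the saturated links, and $q\cdot\zeta^N=\lambda\cdot\sigma$. Let $\mathcal D=\prod_j[0,d_j]$ and fix $0<\varepsilon<\min_jd_j/3$.

*Connections.* Take a polygonal line from $z$ to $z'$ in the cone $\{B\zeta\ge0\}$. Let a target $\zeta^*$ traverse it at speed $\min_j\omega_j/2$ and then rest at $z'$. Start from any point of $z+\mathcal D$, and apply impulse $j$ whenever $\zeta_j=\zeta_j^*$. The path stays in $\zeta^*+\mathcal D$, so it is admissible.

Once the target rests, $((\zeta_j-z_j')/d_j)_j$ is a linear flow on the torus with rationally independent frequencies. By Kronecker's theorem and compactness, the path enters $z'+[\varepsilon,2\varepsilon]^r$ within a further time $M_0(\varepsilon)$, whatever its position. We stop it there and call it a *connection*.

*Upper bound.* Choose a bounded admissible path $\zeta$ with average cost below $K+\varepsilon$. For $z\in\zeta(0)+[0,3\varepsilon]^r$ define a *tour* from $z$. It follows $\zeta+z-\zeta(0)$ on $[0,M]$, and then the connection along the segment from $\zeta(M)$ to $\zeta(0)$. The tour is admissible and ends in $\zeta(0)+[\varepsilon,2\varepsilon]^r$.

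The cost of the connection is bounded independently of $M$. So we can fix $M$ such that every tour has average cost at most $K+C\varepsilon$. The duration, the range and the number of impulses of the tours are bounded uniformly in $z$.

For large $N$, Lemma 3 gives each class a timetable of accuracy $\Xi=N^{0.45}$. Since $V$ does not depend on the initial state, we may start each class as in Lemma 4(a), with $\zeta^N(0)=\zeta(0)+\varepsilon\mathbf 1$. The policy repeats the following step:

> Observe $z=\zeta^N-\varepsilon\mathbf 1$ and play the impulses of the tour from $z$. At each impulse of class $j$, notify the source of that class that owns the next deadline.

As long as $\max_j|\zeta_j^N|\le\Xi$, Lemma 4(a) shows that $\zeta_j^N$ has drift $-\omega_j+o(1)$ and jumps $d_j+o(1)$, uniformly in time. For large $N$, the process $\zeta^N-\varepsilon\mathbf 1$ therefore stays within $\varepsilon$ of the current tour in each coordinate. It ends the tour in $\zeta(0)+[0,3\varepsilon]^r$, and it stays in a bounded set independent of $N$. By induction this continues forever.

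Since $\zeta^N$ dominates the tour coordinatewise, the saturated links are never overloaded. The other links have idle capacity of order $N$. All peaks are within $C\Xi/N$ of the thresholds, so Lemma 1(b) gives
$$\bar V-V\le K+C\varepsilon+CN^{-0.1}.$$
Thus $\limsup(\bar V-V)\le K$.

*Lower bound.* Apply strict complementarity [17] to the linear program $\min\{q\cdot\zeta:B\zeta\ge0\}$. It gives a multiplier vector $\lambda$ and a vector $\zeta^\circ$ such that $(B\zeta^\circ)_l=0$ when $\lambda_l>0$, and $(B\zeta^\circ)_l>0$ when $\lambda_l=0$. A bounded path that satisfies only the constraints with $\lambda_l>0$ becomes admissible, at the same cost, when a large multiple of $\zeta^\circ$ is added. We may therefore delete the other rows of $B$. Then a point of the cone with $q\cdot\zeta\le R$ is within $CR$ of $\ker B$.

Take feasible policies within $1/N$ of $V$. By the upper bound, their loss is $O(1)$. Write $\zeta^N=\tilde\zeta+\mathcal E$. Here $\tilde\zeta$ has the drift and jump sizes of (9), with an impulse at each notification whose peak is within $\varepsilon'$ of the threshold. By (5), the mean variation of $\mathcal E$ per unit of $s$ is at most
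$$\sum_j\langle|W_j/N-\omega_j|\rangle+C\varepsilon'+\frac{C_{\varepsilon'}}N\sum_k\Gamma_k .$$
By Lemma 2, this is $o(1)$ if $\varepsilon'\to0$ slowly enough. Hence for each $N$ we can choose a horizon $H\ge N$ such that
$$\int_0^Hq\cdot\zeta^N\le H(\bar V-V+o(1)),\qquad\operatorname{Var}_{[0,H]}\mathcal E=o(H),\qquad\sup|\zeta^N|=o(H).$$

Fix large $R$ and $M$. Below, $o(\cdot)$ refers to $N\to\infty$ with $\varepsilon,R,M$ fixed. Place a grid of mesh $M$ on $[0,H]$. By averaging over its offset, we can ensure that $q\cdot\zeta^N>R$ at no more than $CH/(RM)$ grid points.

Call a window between neighbouring grid points *good* if $q\cdot\zeta^N\le R$ at both ends and $\mathcal E$ has variation at most $\varepsilon$ in it. The rest of $[0,H]$ has length at most $H(C/R+o(1))$.

Let $D$ be the total increment of $\zeta^N$ over the good windows, and $D'$ its increment over the rest. All jumps are upward, so
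$$D+D'=o(H),\qquad|q\cdot D|\le RH/M,\qquad D_j'\ge-H(C/R+o(1))\ \text{ for all }j.$$
Since all $q_j$ are positive, these relations imply
$$|D|\le CH\,(1/R+R/M+o(1)).\tag{11}$$

Let $\Pi$ be the orthogonal projection onto $\ker B$. Translate the good pieces of $\zeta^N$ by vectors of $\ker B$, so that each piece starts at the same value of $\Pi$ at which the previous one ends. This affects neither the constraints nor the cost. Join the end $z$ of each piece to the start $z'$ of the next one by the line $z\to\Pi z\to\Pi z'\to z'$, which lies in the cone. Join the last piece to the first in the same way. The middle segment is trivial except in this last joint, where its length is at most $|D|$.

We now go around this cycle forever with an exact solution of (9). At the start of a piece, the path exceeds the piece by a vector in $[\varepsilon,2\varepsilon]^r$. Copy the impulses of $\tilde\zeta$ during the piece. The difference stays in $[0,3\varepsilon]^r\subset\mathcal D$, so the path is admissible. Then use the connection along the joint, which costs at most $CR(R+M_0)+C|\Pi z-\Pi z'|$.

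The resulting path is bounded and admissible, and each cycle lasts at least as long as the good windows together. By (11),
$$K\,\Big(1-\frac CR-o(1)\Big)\le\bar V-V+C\varepsilon+\frac CR+\frac{CR(R+M_0(\varepsilon))}M+o(1).$$
Let $N\to\infty$, then $M\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$. This proves (a).

(b) Keeping $\zeta$ in $\mathcal D$ gives the upper bound. On a bounded path, impulses of class $j$ have frequency $\omega_j/d_j$. If $B_{lj}=1$, each of them raises $(B\zeta)_l^2/2$ by at least $d_j^2/2$. Between impulses this quantity decreases at rate $(B\zeta)_l\sum_jB_{lj}\omega_j$. This gives $K\ge\sum_l\Delta_l$.

For (10), denote its right side by $\frac r{r+1}z_0$. The simplex $\{B\zeta\ge0,\ q\cdot\zeta\le z\}$ has volume $(z/z_0)^r\prod_jd_j$. Modulo the lattice $\prod_jd_j\mathbb Z$, every admissible path is equidistributed, by Weyl's theorem. So the upper fraction of time with $q\cdot\zeta\le z$ is at most $(z/z_0)^r$. By Fatou's lemma,
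$$K\ge\int_0^{z_0}\big(1-(z/z_0)^r\big)\,dz=\frac r{r+1}z_0 .\qquad∎$$

**Remark 2.** The links cannot be treated one at a time. Let $L=2^h-1$, index both the links and the classes by the nonzero vectors of $\mathbb F_2^h$, and put $B_{lj}=l\cdot j\bmod2$. Take equal capacities, equal class sizes, and Reno sources with rationally independent $a_j$. Then all $\lambda_l$ are equal, and so are all $d_j$. Since $BB^T=\frac{L+1}4(I+\mathbf 1\mathbf 1^T)$, we have $|\det B|^{1/L}\ge\frac12\sqrt{L+1}$. With $L!\ge(L/e)^L$, inequality (10) gives
$$K\ge\frac{\sqrt L}4\sum_l\Delta_l .$$

### 3.3 Performance of the index policy

Let $L=1$. Whenever the link is full, the index policy of [2] notifies a source with the smallest index $\lambda(\bar x_k/x_k)^\alpha$. Equivalently, it notifies a source with the largest ratio $x_k/\bar x_k$. Ties may be broken arbitrarily. We denote its average utility by $J^{\rm ind}$.

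**Theorem 3.** *(a) Let there be $r$ fixed classes, class $j$ consisting of $Nm_j$ identical AIMD sources, and let $c=Nc^0$. Then $\bar V-J^{\rm ind}=o(N)$, uniformly over the feasible initial states.*

*(b) Let $\gamma_k=0$, $b_k=1/2$, $a_k=1+k/(3n)$ and $c=n$. For all large $n$, there is a nonempty open set of initial states on which $V-J^{\rm ind}\ge n/C$.*

**Proof.** (a) Put $\theta^N(t)=\max_kx_k(t)/\bar x_k$. We show that every fluid limit of $\theta^N$ is close to 1 on average. The main tool is the entropy of the rates within each class.

*A priori bounds.* When the link is full, $\theta^N\ge c/\sum_k\bar x_k\ge1/2$. Hence notifications are at least $1/(CN)$ apart. Also, $\theta^N(t)-Ct$ is nonincreasing.

At any moment, at least half of the sources have rates at most $2c/n$. One of them is notified within time $2c/(n\min_ka_k)$, since otherwise they would overload the link. At that notification $\theta^N\le C$. So, for large $N$ and all late times, $\sigma\le C$ and $1/4\le\theta^N\le C$, and each source is notified at intervals of at most $C$.

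Once notified, a source has a rate at least $b_j$ times the maximum in its class. This property persists under both growth and notifications. Eventually, then, each notified source becomes the smallest in its class. Up to relabelling of ties, each class is notified in cyclic order.

Shift a late time to zero. Fix a class, omit its index from $a,b,\bar x,\bar T$, and put $n_j=Nm_j$. Let $t_i$ and $u_i$ be the times and peaks of its notifications. Since the largest source is notified first, $\xi_i=t_i-u_i/a$ is nondecreasing. The cyclic order gives
$$\xi_{i+n_j}=t_i-bu_i/a .$$

*Fluid limit.* Take any sequence of initial states and late times, with $N\to\infty$. By Helly's theorem, along a subsequence, $\theta^N(t)$, $t_{\lceil sn_j\rceil}$ and $\xi_{\lceil sn_j\rceil}$ converge pointwise to functions $\theta(t)$, $t(s)$ and $\xi(s)$. The number of notifications of class $j$ up to time $t$, divided by $n_j$, converges locally uniformly to a $C$-Lipschitz function $S_j$.

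We have $S_j(t(s))=s$. So $t(\cdot)$ increases with slope at least $1/C$, and it maps Lebesgue measure to $\dot S_j\,dt$. For all but countably many $s$, the function $\theta$ is continuous at $t(s)$. Since $\theta^N(t)-Ct$ is monotone, for these $s$ we have $u_{\lceil sn_j\rceil}\to\bar x\,\theta(t(s))$. With $\bar y=\bar x/a$, it follows that
$$\xi(s)=t(s)-\bar y\,\theta(t(s)),\qquad\xi(s+1)=t(s)-b\bar y\,\theta(t(s)).\tag{12}$$
For continuous $G$, dominated convergence gives $\frac1{n_j}\sum_{t_i\le t}G(u_i/\bar x)\to\int_0^tG(\theta)\dot S_j$. As $\sigma$ is bounded, total growth balances total reduction:
$$\theta\sum_jm_jd_j\dot S_j=\sum_jm_ja_j=:\omega\quad\text{a.e.}\tag{13}$$

*Entropy inequality.* The Lipschitz function $S_j$ maps null sets to null sets. So $v=\dot\theta(t(s))$ exists for almost every $s$, and (12) gives
$$\xi'(s)=t'(s)(1-\bar yv),\qquad\xi'(s+1)=t'(s)(1-b\bar yv)\quad\text{a.e.}$$
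In particular, $\xi'(s+1)=b\xi'(s)+(1-b)t'(s)\ge1/C$. Put $\phi(v)=v^2/(1+|v|)$. For almost every $s>1$ both derivatives are positive, and
$$\log\frac{\xi'(s+1)}{\xi'(s)}=\int_{b\bar y}^{\bar y}\Big(v+\frac{zv^2}{1-zv}\Big)dz\ \ge\ \bar Tv+\frac{\phi(v)}C.\tag{14}$$

For $s\ge1$, the entropy $\int_s^{s+1}\log\xi'$ is bounded below because $\xi'\ge1/C$. It is bounded above by $\xi(s+1)-\xi(s)\le C$. The integral of the left side of (14) over an interval is a difference of two such entropies.

Choose $t_0\le C$ with $S_j(t_0)\ge1$ for all $j$. Integrating (14) and changing variables, we get, for all $t>t_0$,
$$\int_{t_0}^t\big(\bar T_j\dot\theta+\phi(\dot\theta)/C\big)\dot S_j\le C .$$
Multiply by $m_ja_j$ and sum over the classes. Since $a_j\bar T_j=d_j$, relation (13) gives
$$\omega\int_{t_0}^t\frac{\dot\theta}\theta+\frac1C\int_{t_0}^t\phi(\dot\theta)\le C .$$

Because $\theta(t)-Ct$ is nonincreasing, the distributional derivative of $\log\theta$ is $(\dot\theta/\theta)\,dt-\nu$, with a nonnegative singular measure $\nu$. As $\log\theta$ is bounded, we conclude that
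$$\nu(t_0,\infty)+\int_{t_0}^\infty\phi(\dot\theta)\le C .$$
Now $|v|\le C(\phi(v)+\sqrt{\phi(v)})$. So, for $M\ge1$, the variation of $\theta$ on $[0,M]$ is at most $C\sqrt M$.

*Identification of the level.* Apply (3) with $F=1$ and with $F=f_k$, and pass to the limit. On every interval $I$,
$$\int_I\bar T_j\theta\dot S_j=|I|+O(1),\qquad\sum_jm_j\mu_j\int_I\bar T_j\theta^2\dot S_j=|I|\sum_jm_j\mu_j+O(1).$$
Thus, on a long interval, a weighted mean of $\theta$ equals $1+O(1/|I|)$. Hence $|\theta-1|\le\operatorname{Var}_I\theta+C/|I|$ on $I$. For a large fourth power $M$, divide $[0,M]$ into intervals of length $M^{1/4}$. This gives
$$\int_0^M|\theta-1|\le CM^{3/4}.$$

By (2), the sum of $T_k(u)\ell_k(u)$ over the peaks in $[0,M]$ is therefore at most $N(CM^{3/4}+o(1))$. The initial states and the late times were arbitrary, so this bound is uniform over them. Since $\sigma\le C$ at late times, identity (4) gives
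$$\limsup_{N\to\infty}\ \sup_{x(0)}\ \frac{\bar V-J^{\rm ind}}N\le CM^{-1/4}.$$
Let $M\to\infty$.

(b) Here all the thresholds equal $4/3$, so the policy notifies the source with the largest rate. Also $W=\sum_ka_k\le4n/3$.

Consider the orbit of period $P$ in which the sources are notified in the cyclic order $1,\dots,n$, with a gap $a_kP/W$ after source $k$. The peak of source $k$ is $2a_kP$, and the total rate regains its drop $a_kP$ exactly during the following gap. So the total rate is the same before all notifications, and we choose $P$ to make it equal to $n$. Then $n\le2PW$, whence $P\ge3/8$.

When $k$ is about to be notified, consider the source that comes $i$ steps later, $1\le i<n$. Its rate is at most
$$2\Big(a_k+\frac i{3n}\Big)P-\frac{iP}W<2a_kP .$$
So this is an orbit of the index policy, and it has no ties.

Compare it with a nearby trajectory that uses the same cyclic order. The age differences obey (7) with $\epsilon_i=0$ and $p_k^i=a_k/W$. By (8), they remain small and tend to zero. Hence the index policy keeps this order on an open set of initial states, and its trajectories converge to the orbit.

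For these states, Lemma 1(a) gives $\bar V-J^{\rm ind}\ge\sum_k\ell_k(2a_kP)$. The peaks form an arithmetic progression with step at least $1/(4n)$. By (2), the sum is at least $n/C$. Finally, $\bar V-V\le C$ by Theorem 1(a). ∎

**Remark 3.** In (b) the index policy locks the sources to a common period, although their optimal periods differ. The deadline rule avoids this, because it fixes the ratios of the notification frequencies in advance.

## 4 Conclusion

We have found the asymptotic price of hard capacities in the impulsive model of [1], for AIMD or non-resonant populations with sublinear increase and parameters in a compact set. On one link it is the price of half a mean tooth, and the deadline rule attains it. On a network with finitely many classes and rationally independent notification frequencies, it is the value of the reduced problem (9). On one link, the index policy is optimal to first order for fixed finite mixtures of AIMD types, but not for general heterogeneous populations.

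We have not treated multiplicative increase ($\gamma=1$), the exact constant at resonances, or the index policy for finite mixtures with $\gamma>0$. The network policy of Theorem 2 is centralized, and it would be useful to know how close to $K$ a rule run separately at each link can come.
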